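\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uad}{\mathcal{U}_{\textup{ad}}}
\newcommand{\uadh}{\mathcal{U}_{\textup{ad},h}}
\newcommand{\uo}{\mathcal{U}_0}
\newcommand{\dx}{\,\textup{d}x}
\newcommand{\ds}{\,\textup{d}s}
\newcommand{\deta}{\,\textup{d}\eta}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Short Proofs of $L^1$ Growth and Error Estimates\\ for Bang-Bang Bilinear Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Casas, Wachsmuth and Wachsmuth proved quadratic growth in $L^1$ at bang-bang controls of bilinear elliptic problems in dimension at most three. They assume a measure condition on the switching function and a lower bound for the Hessian on a critical cone. For regular data and meshes they also obtained a finite element error estimate of order $h$. We give short, self-contained proofs of these results, in which the Hessian may be twice as negative. One exact identity replaces the continuity analysis of the Hessian, and no finite element error estimate in the maximum norm is needed.
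\end{abstract}

\section{Introduction}

This note concerns the minimization of
\[
J(u)=\frac12\norm{y_u-y_d}_{L^2(\Omega)}^2
\]
over the controls with $0\le\alpha\le u\le\beta$ on $\omega\subset\Omega$, where the state $y_u$ solves
\[
Ly+b(\cdot,y)+\chi_\omega uy=f .
\]
The domain $\Omega\subset\R^n$, $n\le3$, is bounded and Lipschitz, $L$ is a coercive elliptic operator, and $b$ is monotone and of class $C^2$ in $y$.

Let $\bar u$ be a stationary control. Suppose that its switching function $\bar\psi$ satisfies $|\{|\bar\psi|\le\varepsilon\}|\le K\varepsilon$ for all $\varepsilon>0$, and that $J''(\bar u)w^2\ge-\kappa'\norm{w}_{L^1}^2$ on an extended critical cone. Put $\kappa=(4(\beta-\alpha)K)^{-1}$. The main results of Casas, Wachsmuth and Wachsmuth \cite{CWW18}, in the numbering of the first arXiv version, are the following.
\begin{itemize}[itemsep=2pt]
\item If $\kappa'<2\kappa$, then $J$ grows quadratically in $L^1$ near $\bar u$. This is proved in an abstract setting (Theorem~2.4) and then for the bilinear problem (Theorem~3.6).
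\item If $\kappa'<\kappa$, then for a regular Dirichlet problem on quasi-uniform meshes, discrete local solutions converging to $\bar u$ have $L^1$ error $O(h+\alpha_h)$, where $\alpha_h$ is a Tikhonov parameter (Theorem~4.4).
\end{itemize}
We prove these statements in Theorems~\ref{T:abstract}, \ref{T:bilinear} and~\ref{T:error}, under the weaker conditions $\kappa'<4\kappa$ and $\kappa'<2\kappa$, respectively. For $n=1$ we make explicit one mesh condition that is implicit in \cite{CWW18}; see Remark~\ref{R:mesh}. The other results of that paper are neither used nor revisited.

There are three simplifications.
\begin{enumerate}[itemsep=2pt]
\item In Section~\ref{S2}, all error terms are measured against the single number $J'(\bar u)(u-\bar u)$. This removes the auxiliary parameters and the applications of Young's inequality.
\item In Section~\ref{S3}, we never compare Hessians at two controls. One test of the linearized equation with the fixed adjoint state expresses $[J'(u)-J'(\bar u)](u-\bar u)$ in nearly the same form as $J''(\bar u)(u-\bar u)^2$. This replaces the estimates of five integrals in \cite[Section~3.1]{CWW18}.
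\item In Section~\ref{S4}, we use that a bounded control error of size $t$ in $L^1$ has size $O(t^{1/2})$ in $L^2$. Hence an $L^2$ error of order $h^{3/2}$ in the switching function is enough, and the Aubin--Nitsche argument provides it. The maximum-norm theory of Rannacher and Schatz, on which \cite[Lemma~4.1]{CWW18} rests, drops out. So do the abstract approximation framework and the study of the elements on which $\bar u$ switches.
\end{enumerate}
We take from the literature only textbook facts on elliptic equations and finite elements, which are stated where they are needed.

We now turn to earlier work and to the ideas borrowed from it. The measure condition was used for discretization errors by Deckelnick and Hinze \cite{DH12}. The first-order growth that it implies, and the splitting of a direction along a level set of $|\bar\psi|$, come from \cite{CWW17,CWW18}. We derive the former by the usual layer-cake argument. Christof and G.~Wachsmuth \cite{CW18} obtained no-gap conditions when the Hessian is bounded on a space of measures, which is not assumed here.

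Joint growth of the first and second variations, and stability estimates derived from it, are due to Osmolovskii and Veliov \cite{OV20} for ordinary differential equations and to Dom\'inguez Corella, Jork and Veliov \cite{DJV22} for elliptic equations. Jork \cite{Jork24} and Fuica and Jork \cite{FJ26} deduce finite element estimates from such conditions for additive controls. These two papers retain the comparison of Hessians and have maximum-norm error estimates among their tools. Comparing the increment of the state with the linearized state is a familiar device, see \cite[Lemma~2.5]{Jork24}, and so is testing the discrete optimality condition with a projection of $\bar u$. The recent preprint \cite{W26} on second-order conditions was not available to us, and we attempt no comparison with it.

\section{Growth in an abstract framework}\label{S2}

Let $(X,\mathcal B,\eta)$ be a finite measure space, let $\alpha<\beta$ be real numbers, and fix an element $\bar u$ of
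\[
\uad=\{u\in L^\infty(X):\alpha\le u\le\beta\text{ a.e.}\}.
\]
We write $\norm{\cdot}_p$ for the $L^p$ norm and $C$ for generic constants. For $u\in\uad$ we always set
\[
v=u-\bar u,\qquad t=\norm{v}_1 .
\]
The symbol $o(\cdot)$ refers to $t\to0$ and is uniform in $u\in\uad$. We shall often use that
\begin{equation}\label{E:interp}
|w|\le\beta-\alpha\quad\Longrightarrow\quad\norm{w}_p\le C\norm{w}_1^{1/p}\qquad(1\le p<\infty).
\end{equation}
The assumptions on the objective $J$ are as follows.
\begin{enumerate}[label=\textbf{(H\arabic*)},ref=\textup{(H\arabic*)},itemsep=2pt]
\item\label{H1} $J$ is of class $C^2$ in an $L^\infty(X)$-neighborhood of $\uad$, and $J'(\bar u)v\ge0$ for all $u\in\uad$.
\item\label{H2} For some $q\in[1,3/2)$ we have $|J''(\bar u)(v_1,v_2)|\le C\norm{v_1}_q\norm{v_2}_q$ for all $v_1,v_2\in L^\infty(X)$.
\item\label{H3} $J'(u)v=J'(\bar u)v+J''(\bar u)v^2+o(t^2)$.
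\item\label{H4} There is $\bar\psi\in L^1(X)$ with $J'(\bar u)w=\int_X\bar\psi w\deta$ for all $w\in L^\infty(X)$.
\item\label{H5} There is $K>0$ with $\eta(\{|\bar\psi|\le\varepsilon\})\le K\varepsilon$ for all $\varepsilon>0$.
\end{enumerate}
These are the hypotheses of \cite{CWW18}, except that \ref{H3} is weaker. There it is assumed that $[J''(\bar u+\theta v)-J''(\bar u)]v^2=o(t^2)$ uniformly in $\theta\in[0,1]$. This gives \ref{H3} by the mean value theorem for $\theta\mapsto J'(\bar u+\theta v)v$.

For $\tau>0$, let $C^\tau_{\bar u}$ be the cone of all $w\in L^\infty(X)$ such that, almost everywhere, $w=0$ on $\{|\bar\psi|>\tau\}$, $w\ge0$ on $\{\bar u=\alpha\}$, and $w\le0$ on $\{\bar u=\beta\}$. The second-order condition is that, for some $\tau>0$ and $\kappa'\in\R$,
\begin{equation}\label{E:soc}
J''(\bar u)w^2\ge-\kappa'\norm{w}_1^2\qquad\forall w\in C^\tau_{\bar u}.
\end{equation}

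\begin{theorem}\label{T:abstract}
Assume \ref{H1}--\ref{H5} and \eqref{E:soc}, and let $\kappa=(4(\beta-\alpha)K)^{-1}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\kappa'<4\kappa$, there are $\nu,\delta>0$ such that
\[
J(u)\ge J(\bar u)+\nu\norm{u-\bar u}_1^2\qquad\forall u\in\uad\text{ with }\norm{u-\bar u}_1\le\delta .
\]
\item If $\kappa'<2\kappa$, there are $\gamma,\delta>0$ such that
\[
J'(u)(u-\bar u)\ge\gamma\norm{u-\bar u}_1^2\qquad\forall u\in\uad\text{ with }\norm{u-\bar u}_1\le\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\kappa'\ge0$ and $t>0$. Put $\ell=J'(\bar u)v$. Testing \ref{H1} with $\bar u+\chi_{\{\bar\psi v<0\}}v$ shows that $\bar\psi v\ge0$ a.e. Hence, by Fubini's theorem and \ref{H5},
\begin{equation}\label{E:first}
\ell=\int_0^\infty\!\!\int_{\{|\bar\psi|>s\}}|v|\deta\ds\ge\int_0^\infty\bigl(t-(\beta-\alpha)Ks\bigr)_+\ds=2\kappa t^2 .
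\end{equation}
The function $w=\chi_{\{|\bar\psi|\le\tau\}}v$ lies in $C^\tau_{\bar u}$ and satisfies $|w|\le|v|$ and $\norm{v-w}_1\le\ell/\tau$. By \ref{H2}, \eqref{E:interp} and \eqref{E:first},
\[
|J''(\bar u)v^2-J''(\bar u)w^2|=|J''(\bar u)(v+w,v-w)|\le C(t\ell)^{1/q}\le Ct^{3/q-2}\,\ell=o(\ell).
\]
Moreover, $J''(\bar u)w^2\ge-\kappa't^2\ge-\kappa'\ell/(2\kappa)$, and every term $o(t^2)$ is $o(\ell)$. Therefore \ref{H3} gives
\[
J'(u)v=\ell+J''(\bar u)v^2+o(t^2)\ge\Bigl(1-\frac{\kappa'}{2\kappa}-o(1)\Bigr)\ell .
\]
Applying \ref{H3} to $\bar u+sv$ for $0<s\le1$, we obtain in the same way
\[
J(u)-J(\bar u)=\int_0^1J'(\bar u+sv)v\ds=\ell+\frac12J''(\bar u)v^2+o(t^2)\ge\Bigl(1-\frac{\kappa'}{4\kappa}-o(1)\Bigr)\ell .
\]
Both assertions now follow from \eqref{E:first}.
\end{proof}

\begin{remark}
Neither threshold in Theorem~\ref{T:abstract} can be raised. Take $X=(0,1)$, $\alpha=0$, $\beta=1$, $\bar u=0$ and $J(u)=\int_0^1xu\dx-\frac{\kappa'}2\bigl(\int_0^1u\dx\bigr)^2$ with $\kappa'\ge0$. Then $K=1$ and $\kappa=1/4$. For $u=\chi_{(0,t)}$ we find $J(u)=\frac12(4\kappa-\kappa')t^2$ and $J'(u)u=(2\kappa-\kappa')t^2$.
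\end{remark}

\section{Second-order analysis of the bilinear problem}\label{S3}

Let $\Omega\subset\R^n$, $1\le n\le3$, be a bounded open set with Lipschitz boundary $\Gamma$. Let $\Gamma_D\subset\Gamma$ be closed, possibly empty, and put $V=\{y\in H^1(\Omega):y=0\text{ on }\Gamma_D\}$. Given $a_{ij},a_0\in L^\infty(\Omega)$ with $a_0\ge0$, define $L:V\to V^*$ by
\[
\langle Ly,z\rangle=a(y,z)=\int_\Omega\Bigl(\sum_{i,j=1}^na_{ij}\,\partial_iy\,\partial_jz+a_0yz\Bigr)\dx .
\]
We work under the following assumptions.
\begin{enumerate}[label=\textbf{(A\arabic*)},ref=\textup{(A\arabic*)},itemsep=2pt]
\item\label{A1} There is $\Lambda>0$ with $a(y,y)\ge\Lambda\norm{y}_V^2$ for all $y\in V$.
\item\label{A2} $b:\Omega\times\R\to\R$ is a Carath\'eodory function, of class $C^2$ in $y$, with $b(\cdot,0)=0$ and $b'\ge0$, where primes denote derivatives in $y$. For $y$ in bounded sets, $b'$ and $b''$ are bounded and $b''$ is uniformly continuous in $y$, all uniformly for a.a.\ $x$.
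\item\label{A3} $f\in V^*\cap W^{1,\bar p'}(\Omega)^*$ for some $\bar p>n$ with conjugate exponent $\bar p'$, and $y_d\in L^2(\Omega)$.
\item\label{A4} $\omega\subset\Omega$ is open and $0\le\alpha<\beta<\infty$.
\end{enumerate}
We take $X=\omega$ with the Lebesgue measure, extend controls by zero to $\Omega$, and write $b(y)$ for $b(\cdot,y)$. The control problem is
\begin{equation}\label{BDP}\tag{BDP}
\min_{u\in\uad}J(u)=\frac12\norm{y_u-y_d}_2^2,\qquad Ly_u+b(y_u)+uy_u=f .
\end{equation}

\subsection{Standard facts}

Let $0\le c\in L^\infty(\Omega)$, and let $w\in V$ solve $(L+c)w=g$ or $(L^*+c)w=g$. Then, with constants independent of $c$,
\begin{equation}\label{E:lin}
\norm{w}_6\le C\norm{g}_{6/5},\qquad
\norm{w}_\infty\le C_p\norm{g}_p\quad(p>n/2,\ p\ge1),\qquad
\norm{w}_2\le C\norm{g}_1 .
\end{equation}
The first bound follows from \ref{A1} and $V\subset L^6(\Omega)$. The second is Stampacchia's truncation estimate \cite[Th\'eor\`eme~4.2]{Sta65}, which also gives $L^{-1}f\in L^\infty(\Omega)$. The third is dual to the second with $p=2$.

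Let $\uo=\{u\in L^\infty(\omega):0\le u\le\beta\}\supset\uad$. By monotonicity and the same truncation, the state equation has a unique solution $y_u\in V\cap L^\infty(\Omega)$, and $\norm{y_u}_\infty\le C$ for all $u\in\uo$; see \cite[Chapter~4]{Tro10}. Put $c_u=b'(y_u)+u\ge0$. The map $(y,u)\mapsto y-L^{-1}(f-b(y)-uy)$ is of class $C^2$ from $L^\infty(\Omega)\times L^\infty(\omega)$ to $L^\infty(\Omega)$. Its $y$-derivative at $(y_u,u)$ has the inverse $I-(L+c_u)^{-1}c_u$. So, by the implicit function theorem, $u\mapsto y_u$ and $J$ are of class $C^2$ near $\uo$.

Define the linearized state, the adjoint state and the switching function by
\[
(L+c_u)z_{u,w}=-wy_u,\qquad(L^*+c_u)\varphi_u=y_u-y_d,\qquad\psi_u=-\varphi_uy_u .
\]
By \eqref{E:lin}, $\norm{\varphi_u}_\infty\le C$ on $\uo$. Differentiating the state equation once and twice and testing with $\varphi_u$, we get
\begin{align}
J'(u)w&=\int_\Omega(y_u-y_d)z_{u,w}\dx=\int_\omega\psi_uw\dx,\label{E:J1}\\
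J''(u)(v_1,v_2)&=\int_\Omega\bigl(1-\varphi_ub''(y_u)\bigr)z_{u,v_1}z_{u,v_2}\dx-\int_\omega\varphi_u(v_1z_{u,v_2}+v_2z_{u,v_1})\dx .\label{E:J2}
\end{align}
Finally, subtracting the state equations for $u,\tilde u\in\uo$ gives
\begin{equation}\label{E:diff}
(L+c)(y_u-y_{\tilde u})=-(u-\tilde u)y_{\tilde u},\qquad c=u+\int_0^1b'\bigl(y_{\tilde u}+s(y_u-y_{\tilde u})\bigr)\ds\ge0 .
\end{equation}

\subsection{Quadratic growth}

Fix $\bar u\in\uad$, and write $\bar y,\bar\varphi,\bar\psi,\bar c$ for $y_{\bar u},\varphi_{\bar u},\psi_{\bar u},c_{\bar u}$. We call $\bar u$ stationary if $J'(\bar u)(u-\bar u)\ge0$ for all $u\in\uad$. Local solutions of \eqref{BDP} are stationary.

\begin{theorem}\label{T:bilinear}
Assume \ref{A1}--\ref{A4}. Let $\bar u$ be stationary, and suppose that \eqref{E:soc} holds and that, for some $K>0$,
\begin{equation}\label{E:measure}
|\{x\in\omega:|\bar\varphi(x)\bar y(x)|\le\varepsilon\}|\le K\varepsilon\qquad\forall\varepsilon>0 .
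\end{equation}
Then assertions \textup{(i)} and \textup{(ii)} of Theorem~\ref{T:abstract} hold for \eqref{BDP}.
\end{theorem}

\begin{proof}
Hypotheses \ref{H1}, \ref{H4} and \ref{H5} are clear. Since $\norm{z_{\bar u,w}}_6\le C\norm{w}_{6/5}$, formula \eqref{E:J2} gives \ref{H2} with $q=6/5$. It remains to prove \ref{H3}.

Let $u\in\uad$ and put $z=z_{\bar u,v}$, $e=y_u-\bar y$ and $\zeta=z_{u,v}$. With $c$ as in \eqref{E:diff} for $\tilde u=\bar u$,
\begin{equation}\label{E:three}
(L+\bar c)z=-v\bar y,\qquad(L+c)e=-v\bar y,\qquad(L+c_u)\zeta=-vy_u=-v\bar y-ve .
\end{equation}
All three right-hand sides are bounded pointwise by $C|v|$. So \eqref{E:lin} and \eqref{E:interp} give
\begin{equation}\label{E:sizes}
\norm{w}_2\le Ct,\qquad\norm{w}_6\le Ct^{5/6},\qquad\norm{w}_\infty\le Ct^{1/2}\qquad\text{for }w\in\{z,e,\zeta\}.
\end{equation}
By \eqref{E:three},
\[
(L+\bar c)(e-z)=(\bar c-c)e,\qquad(L+\bar c)(\zeta-z)=(\bar c-c_u)\zeta-ve .
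\]
The factors $\bar c-c$, $\bar c-c_u$ and $v$ are bounded pointwise by $C(|v|+|e|)$, hence by $Ct^{2/3}$ in $L^{3/2}$. H\"older's inequality with $\frac56=\frac23+\frac16$ and \eqref{E:lin} yield
\begin{equation}\label{E:close}
\norm{e-z}_6+\norm{\zeta-z}_6\le Ct^{2/3}\,t^{5/6}=Ct^{3/2}.
\end{equation}

Now \eqref{E:J1} and the equation for $\bar\varphi$ give $J'(u)v=\int_\Omega e\zeta\dx+\langle(L+\bar c)\zeta,\bar\varphi\rangle$. Inserting the equation for $\zeta$, we obtain the identity
\begin{equation}\label{E:identity}
J'(u)v-J'(\bar u)v=\int_\Omega\Bigl(e-\bar\varphi\,\bigl[b'(\bar y+e)-b'(\bar y)\bigr]\Bigr)\zeta\dx-\int_\omega\bar\varphi\,v\,(e+\zeta)\dx .
\end{equation}
By \ref{A2} and $\norm{e}_\infty\le Ct^{1/2}$, replacing the square bracket by $b''(\bar y)e$ changes the right-hand side by $o(1)\norm{e}_2\norm{\zeta}_2=o(t^2)$. If we then replace $e$ and $\zeta$ by $z$, the right-hand side becomes $J''(\bar u)v^2$, by \eqref{E:J2}. By \eqref{E:sizes} and \eqref{E:close}, this second replacement costs at most
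\[
C\bigl(\norm{z}_2+\norm{\zeta}_2+\norm{v}_{6/5}\bigr)\bigl(\norm{e-z}_6+\norm{\zeta-z}_6\bigr)\le Ct^{5/6}\,t^{3/2}=o(t^2).
\]
This proves \ref{H3}.
\end{proof}

\section{Finite element approximation}\label{S4}

As in \cite[Section~4]{CWW18}, we now assume more regularity.
\begin{enumerate}[label=\textbf{(A\arabic*)},ref=\textup{(A\arabic*)},start=5,itemsep=2pt]
\item\label{A5} $\Omega$ is convex with $C^{1,1}$ boundary, $\Gamma_D=\Gamma$, the coefficients $a_{ij}$ are Lipschitz and uniformly elliptic, and $f,y_d\in L^{\bar p}(\Omega)$ with $\bar p>n$.
\item\label{A6} $\{\mathcal T_h\}$ is a quasi-uniform family of triangulations of polyhedra $\Omega_h\subset\Omega$ whose boundary vertices lie on $\Gamma$. The set $\Omega\setminus\Omega_h$ lies within distance $Ch^2$ of $\Gamma$, so that $|\Omega\setminus\Omega_h|\le Ch^2$. The interior $\omega_h$ of the union of the elements contained in $\bar\omega$ satisfies $|\omega\setminus\omega_h|\le Ch^{p_\omega}$, where $p_\omega>n/2$ and $p_\omega\ge1$.
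\end{enumerate}

\begin{remark}\label{R:mesh}
In \cite{CWW18} only $p_\omega>n/2$ is written, but $p_\omega$ serves as a Lebesgue exponent in the proof of Lemma~4.1 there, which presupposes $p_\omega\ge1$. This condition is automatic for $n\ge2$. For $n=1$ it holds whenever $\omega$ is a finite union of intervals.
\end{remark}

Under \ref{A5}, the solutions of $Lw=g$ and $L^*w=g$ satisfy
\begin{equation}\label{E:reg}
\norm{w}_{W^{2,p}(\Omega)}\le C\norm{g}_p\qquad\text{for }p\in\{2,\bar p\};
\end{equation}
see \cite[Theorem~9.15 and Lemma~9.17]{GT01}. Hence $y_u$ and $\varphi_u$ are bounded in $W^{2,\bar p}(\Omega)\subset C^1(\bar\Omega)$, and $\psi_u$ is Lipschitz, all uniformly in $u\in\uo$. The smoothness of $\Gamma$ is needed only for \eqref{E:reg}, so the proofs also cover convex polyhedra with $\Omega_h=\Omega$ on which \eqref{E:reg} holds.

Let $Y_h$ be the space of continuous piecewise linear functions that vanish outside $\Omega_h$. Let $\uadh$ be the set of piecewise constant functions on $\omega_h$ with values in $[\alpha,\beta]$, extended by zero. For $u\in\uo$ vanishing outside $\omega_h$, the discrete state $y_h=y_h(u)\in Y_h$ and the discrete adjoint state $\varphi_h=\varphi_h(u)\in Y_h$ are the unique solutions of
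\begin{align*}
a(y_h,z_h)+\int_\Omega\bigl(b(y_h)+uy_h\bigr)z_h\dx&=\int_\Omega fz_h\dx&&\forall z_h\in Y_h,\\
a(z_h,\varphi_h)+\int_\Omega\bigl(b'(y_h)+u\bigr)\varphi_hz_h\dx&=\int_\Omega(y_h-y_d)z_h\dx&&\forall z_h\in Y_h .
\end{align*}
Put $\psi_h(u)=-\varphi_h(u)y_h(u)$. Given $\alpha_h\ge0$, the discrete problem is
\begin{equation}\label{BDPh}\tag{BDP$_h$}
\min_{u_h\in\uadh}\ \frac12\norm{y_h(u_h)-y_d}_{L^2(\Omega_h)}^2+\frac{\alpha_h}2\norm{u_h}_{L^2(\omega_h)}^2 .
\end{equation}
The computation that gave \eqref{E:J1} shows that every local solution $\bar u_h$ satisfies
\begin{equation}\label{E:vih}
\int_{\omega_h}\bigl(\psi_h(\bar u_h)+\alpha_h\bar u_h\bigr)(u_h-\bar u_h)\dx\ge0\qquad\forall u_h\in\uadh .
\end{equation}

The following crude estimate is all that we need from finite element theory. Throughout, $h$ is small.

\begin{lemma}\label{L:fem}
Assume \ref{A1}--\ref{A6}. Then $\norm{\psi_u-\psi_h(u)}_2\le Ch^{3/2}$ for all $u\in\uo$ vanishing outside $\omega_h$, with $C$ independent of $u$ and $h$.
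\end{lemma}

\begin{proof}
Let $I_h$ be the nodal interpolation into $Y_h$. For $w\in H^2(\Omega)\cap H^1_0(\Omega)$ we have the standard bound $\norm{w-I_hw}_{H^1(\Omega)}\le Ch\norm{w}_{H^2(\Omega)}$. On $\Omega_h$ it is the interpolation estimate \cite[Section~3.1]{Cia78}, and on the remaining strip of width $Ch^2$ it follows from the trace inequality; cf.\ \cite[Section~5.2]{RT83}. For $w$ in a bounded subset of $W^{2,\bar p}(\Omega)\cap H_0^1(\Omega)$, the gradient of $w-I_hw$ is $O(1)$ in $L^\infty(\Omega)$ and $O(h)$ in $L^1(\Omega)$, hence $O(h^{1/2})$ in $L^2(\Omega)$.

Write $y=y_u$ and $\varphi=\varphi_u$, and let $\hat y,\hat\varphi\in Y_h$ be their Ritz projections, defined by $a(y-\hat y,z_h)=a(z_h,\varphi-\hat\varphi)=0$ for all $z_h\in Y_h$. C\'ea's lemma and the Aubin--Nitsche lemma \cite[Section~3.2]{Cia78}, with \eqref{E:reg} for $p=2$, give
\[
\norm{y-\hat y}_2+\norm{\varphi-\hat\varphi}_2\le Ch\bigl(\norm{y-\hat y}_V+\norm{\varphi-\hat\varphi}_V\bigr)\le Ch^{3/2}.
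\]
The inverse inequality $\norm{z_h}_{L^\infty(T)}\le C|T|^{-1/2}\norm{z_h}_{L^2(T)}$ on each element $T$ implies
\begin{equation}\label{E:inverse}
\norm{z_h}_\infty\le C\bigl(\norm{y}_\infty+h^{-n/2}\norm{y-z_h}_2\bigr)\qquad\forall z_h\in Y_h .
\end{equation}
Since $n\le3$, it follows that $\norm{\hat y}_\infty\le C$.

Put $g(s)=b(s)+us$ and $d=\hat y-y_h$. As $g$ is nondecreasing,
\[
a(d,d)=\int_\Omega\bigl(g(y_h)-g(y)\bigr)d\dx\le\int_\Omega\bigl(g(\hat y)-g(y)\bigr)d\dx\le Ch^{3/2}\norm{d}_2 .
\]
Thus $\norm{y-y_h}_2\le Ch^{3/2}$ by \ref{A1}, and $\norm{y_h}_\infty\le C$ by \eqref{E:inverse}. Next put $d=\hat\varphi-\varphi_h$. As $g'(y_h)\ge0$,
\begin{align*}
a(d,d)&=\int_\Omega\bigl(y-y_h+g'(y_h)\varphi_h-g'(y)\varphi\bigr)d\dx\\
&\le\int_\Omega\bigl(y-y_h+g'(y_h)\hat\varphi-g'(y)\varphi\bigr)d\dx\le Ch^{3/2}\norm{d}_2 .
\end{align*}
Thus $\norm{\varphi-\varphi_h}_2\le Ch^{3/2}$. The claim follows from $\psi_u-\psi_h(u)=\varphi(y_h-y)+y_h(\varphi_h-\varphi)$.
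\end{proof}

\begin{theorem}\label{T:error}
Assume \ref{A1}--\ref{A6}. Let $\bar u$ be stationary and satisfy \eqref{E:measure} and \eqref{E:soc} with $\kappa'<2\kappa$. Then there are $\delta,C>0$ such that, for all small $h$ and all $\alpha_h\ge0$, every solution $\bar u_h\in\uadh$ of \eqref{E:vih} with $\norm{\bar u_h-\bar u}_{L^1(\omega_h)}\le\delta$ satisfies
\[
\norm{\bar u_h-\bar u}_{L^1(\omega_h)}\le C(h+\alpha_h).
\]
In particular, this bound holds for small $h$ along any sequence of local solutions of \eqref{BDPh} with $\norm{\bar u_h-\bar u}_{L^1(\omega_h)}\to0$.
\end{theorem}

\begin{proof}
Take $\gamma$ and $\delta$ from assertion (ii) of Theorem~\ref{T:abstract}, which holds by Theorem~\ref{T:bilinear}. Let $u\in\uad$ equal $\bar u_h$ on $\omega_h$ and $\bar u$ on $\omega\setminus\omega_h$. Then $v=u-\bar u$ vanishes outside $\omega_h$, and $t$ is the error to be estimated.

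Recall that $\bar u_h\in\uo$ is extended by zero, so $\norm{u-\bar u_h}_{p_\omega}\le Ch$ by \ref{A6}. From \eqref{E:diff} and \eqref{E:lin} we get $\norm{y_u-y_{\bar u_h}}_\infty\le Ch$. The right-hand side of
\[
(L^*+c_u)(\varphi_u-\varphi_{\bar u_h})=y_u-y_{\bar u_h}+(c_{\bar u_h}-c_u)\varphi_{\bar u_h}
\]
is therefore $O(h)$ in $L^{p_\omega}(\Omega)$. Using \eqref{E:lin} again, we conclude that $\norm{\psi_u-\psi_{\bar u_h}}_\infty\le Ch$.

Let $\Pi_h$ be the averaging over the elements of $\omega_h$. It is self-adjoint in $L^2(\omega_h)$ and does not increase $L^p$ norms. Also, $\norm{\psi_u-\Pi_h\psi_u}_{L^\infty(\omega_h)}\le Ch$ because $\psi_u$ is Lipschitz. Testing \eqref{E:vih} with $\Pi_h\bar u=\bar u_h-\Pi_hv$ gives $\int_{\omega_h}(\psi_h(\bar u_h)+\alpha_h\bar u_h)\Pi_hv\dx\le0$. Hence, by Lemma~\ref{L:fem} and \eqref{E:interp},
\begin{align*}
\gamma t^2\le J'(u)v&=\int_{\omega_h}(\psi_u-\Pi_h\psi_u)v\dx+\int_{\omega_h}\psi_u\,\Pi_hv\dx\\
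&\le Cht+\int_{\omega_h}\bigl(\psi_u-\psi_{\bar u_h}-\alpha_h\bar u_h\bigr)\Pi_hv\dx+\int_{\omega_h}\bigl(\psi_{\bar u_h}-\psi_h(\bar u_h)\bigr)\Pi_hv\dx\\
&\le C(h+\alpha_h)\,t+Ch^{3/2}t^{1/2}.
\end{align*}
If $t\le h$, there is nothing to prove. Otherwise $h^{3/2}t^{1/2}\le ht$, and we divide by $t$.
\end{proof}

\end{document}
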